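\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\sG}{\mathsf G}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Incompressible Splat Models:\\ Global Convergence of Gradient Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence theorems for gradient training of splat regression models. They rest on a conservation law. When the mother splat is Student's $t$ density with three degrees of freedom, Wasserstein gradient flow preserves Haar measure on the affine group, whatever the loss. No other mother splat preserves any smooth volume. A cloud of such splats therefore cannot collapse onto a bad critical point. We show that the loss tends to its global minimum at a polynomial rate, and at an exponential rate on finite data, as long as any fixed fraction of the splats stays in a compact set of parameters. This needs only polynomially many splats, no injected noise, and no spread-out initialization. With a safeguard against degenerate splats, stochastic gradient descent converges unconditionally, with polynomially many splats, steps and samples. For Gaussian splats that share learned bandwidths, a second conservation law gives unconditional global convergence with no safeguard.
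\end{abstract}

\section{Introduction}

Proofs that gradient descent trains a wide nonlinear model have mostly relied on a few devices. One can rescale the model so that its features barely move \cite{JGH}. One can add noise \cite{MMN}. One can start with infinitely many particles that cover the parameter space, and then either assume that the flow converges \cite{CB} or let mass teleport between particles \cite{RJBV,YWR}. Each device guards against the same failure. A gradient flow tends to compress volume, so a large population of particles can merge into a few clumps. It then behaves like a small model and inherits the local minima of that model.

Daniels and Rigollet \cite{DR} recently proposed \emph{splat regression models},
\[
 f(x)=\frac1k\sum_{i=1}^k v_i\,\frac{\rho(A_i^{-1}(x-b_i))}{\det A_i},
 \qquad v_i\in\R,\quad b_i\in\R^d,\quad A_i\in\R^{d\times d},
\]
where the \emph{mother splat} $\rho$ is any probability density with mean zero and identity covariance. They derive a Wasserstein--Fisher--Rao gradient flow for these models, recover Gaussian Splatting \cite{KKLD} as a special case, and report fast convergence in experiments. They do not prove that training converges, and their framework leaves the choice of $\rho$ open.

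These two questions have a common answer. \textbf{For exactly one mother splat the training dynamics are incompressible, and incompressibility forces global convergence.} That mother splat is
\begin{equation}\label{eq:student}
 \rho(x)=c_d\,(1+|x|^2)^{-(d+3)/2},
\end{equation}
the multivariate Student density with three degrees of freedom. We prove the following.
\begin{enumerate}
\item With fully anisotropic splats of the form \eqref{eq:student}, the particle dynamics of \cite{DR} preserve the measure $(\det A)^{-(d+1)}\,dv\,dA\,db$ for every loss. This property characterizes \eqref{eq:student} (Theorem~\ref{thm:liouville}).
\item Draw the splats from any bounded density of compact support, however small that support is. As long as a fixed fraction of them stays in a compact set, the excess loss at time $T$ is $O(T^{-\alpha})$, using $\mathrm{poly}(T)$ splats. On a finite dataset it is $O(e^{-cT})$ (Theorem~\ref{thm:flow}). For other mother splats this can fail (Proposition~\ref{prop:trap}).
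\item With a safeguard that acts only after splats leave an arbitrary prescribed compact set, one-pass stochastic gradient descent learns splat models with polynomially many splats, steps and samples. There is no assumption on the trajectory (Theorem~\ref{thm:sgd}).
\item For Gaussian splats that share isotropic bandwidths, learning the bandwidth creates an averaged conservation law. The Wasserstein gradient flow then converges to every $H^1$ target density from every initialization of finite entropy (Theorem~\ref{thm:gauss}).
\end{enumerate}

\section{Related Work}

\textbf{Splat Models.} The model and its geometry come from \cite{DR}, which extends the Gaussian particles of \cite{LCBBR}. Student kernels with signed weights have been used successfully for view synthesis \cite{ZYHW}. Our results give an optimization reason to use them.

\medskip\noindent
\textbf{Mean-field Convergence without Noise.} Chizat and Bach \cite{CB} show that the limit of an infinite-width flow is optimal, provided the limit exists and the initialization is sufficiently spread out; see \cite{PPP} for extensions. For the likelihood of Gaussian location mixtures, Wang et al.\ \cite{WJL} remove the convergence assumption from the Wasserstein--Fisher--Rao result of \cite{YWR}. Their optimality statement needs full support. They show that it can fail for resampled particles, and also for pure transport from a smooth positive density. For kernel discrepancies, Chizat et al.\ \cite{CCCF} obtain global rates for the Coulomb kernel, following \cite{BV}, and local rates for smoother kernels and ReLU networks. Guarantees at polynomial width are known for special targets and data distributions \cite{MHDGM}. We do not know of an earlier result for a universal model in the mean-field scaling that combines polynomial width and time, arbitrary data, and an arbitrarily localized initialization.

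\medskip\noindent
\textbf{Entropy and Blob Methods.} Mixtures of bumps with a small fixed width approximate a porous medium equation \cite{JMM,CEHT}. The vanishing-bandwidth case of Theorem~\ref{thm:gauss} uses a compactness and commutator argument of the kind developed there. Lin and Rigollet \cite{LR} use entropy as an auxiliary Lyapunov function for diffusion-free flows of spectrally nonnegative interaction energies. In our setting entropy need not be monotone. It is tied to the learned bandwidth by an identity.

\medskip\noindent
\textbf{Harmonic Kernels.} Isotropic Student densities are the Poisson kernels of the Caffarelli--Silvestre extension \cite{CS}, and the integration by parts behind Theorem~\ref{thm:liouville} is the classical one for Pearson diffusions \cite{FS}. Motion along the gradient of a harmonic function is familiar from Hele-Shaw flow \cite{Ric}. What we add is that the identity holds on the whole affine group, in exactly the metric used to train splats. Our one deep external tool is propagation of smallness for elliptic equations \cite{LM}.

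\section{Incompressible Splat Models}

We consider scalar outputs. A \emph{shape} is a point of the connected open set $\sG=\{g=(A,b):\det A>0\}$, and $\rho_g(x)=\rho(A^{-1}(x-b))/\det A$. A splat has parameters $z=(v,g)\in\sZ=\R\times\sG\subset\R^D$, where $D=d^2+d+1$. Derivatives in $z$ and $g$ are Euclidean. As in \cite{DR}, these coordinates implement the Bures--Wasserstein gradient. For a probability measure $\mu$ on $\sZ$ we set $f_\mu=\int v\rho_g\,d\mu$. For a signed measure $m$ on a compact set $Q\subset\sG$ we set $f^m=\int\rho_g\,dm$, and $\|m\|$ is its total variation. We write $\|u\|_Q=\sup_Q|u|$. Unless stated otherwise, $\rho$ is given by \eqref{eq:student}, which has identity covariance.

Fix an integer $s\ge0$. Let $\cX$ be the Banach space of $C^s$ functions with finite norm
\[
 \max_{|a|\le s}\ \sup_x\ (1+|x|)^{d+3}|\partial^af(x)|.
\]
The map $g\mapsto\rho_g\in\cX$ is analytic (Lemma~\ref{lem:hol}). We study the losses
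\[
 \cF(f)=\tfrac12\|\cA f-y\|_\cH^2,
\]
where $\cH$ is a Hilbert space, $y\in\cH$, and $\cA:\cX\to\cH$ is bounded and linear. By $\inf\cF$ we mean the infimum over all finite linear combinations of splats.

\begin{defn}[Training flow]\label{def:flow}
Let $\mu_0$ be a probability measure with bounded density, supported in a compact set $K\subset\sZ$. Let $\hat\mu_0$ be the empirical measure of $k$ independent draws from $\mu_0$, with $\hat\mu_0=\mu_0$ when $k=\infty$. Each splat starts with mass $w=1$ and evolves by
\begin{equation}\label{eq:flow}
 \dot v=-R_t(g),\qquad \dot g=-\eta(z)\,v\,\nabla R_t(g),\qquad
 \dot w=-\beta w\,\big(vR_t(g)-\bar V_t\big).
\end{equation}
Here $\hat\mu_t=(z_t)_\#(w_t\hat\mu_0)$, $f_t=f_{\hat\mu_t}$, $R_t(g)=\langle\cA f_t-y,\cA\rho_g\rangle$ and $\bar V_t=\int vR_t\,d\hat\mu_t$. The constant $\beta\ge0$ is the Fisher--Rao strength, and $\eta\geq 0$ is any smooth function equal to $1$ on $K$.
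\end{defn}

The choice $\eta\equiv1$ gives the Wasserstein--Fisher--Rao flow of \cite{DR}, and $\beta=0$ gives its Wasserstein part. By Picard's theorem the flow exists until the trajectories leave every compact subset of $\sZ$. If $\eta$ has compact support, it exists for all time.

\subsection{A Conservation Law}

Put $\omega(g)=(\det A)^{-(d+1)}$ and $\lambda(dz)=\omega(g)\,dv\,dg$. The measure $\omega(g)\,dg$ is the left Haar measure of the affine group. A \emph{residual field} is a function $u(g)=\ell(\rho_g)$ with $\ell\in\cX^*$, and $\cR_B$ denotes the set of those with $\|\ell\|\le B$. Every differentiable loss on $\cX$, convex or not, drives the splats through such a field.

\begin{thm}[Incompressibility]\label{thm:liouville}\leavevmode
\begin{enumerate}
\item[(i)] Every residual field satisfies $\dv(\omega\nabla u)=0$ on $\sG$. Hence the flow $\dot z=-\nabla_z[v\,u_t(g)]$ preserves $\lambda$, for any continuous family $(u_t)$ of residual fields.
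\item[(ii)] Conversely, let $\rho$ be any probability density with mean zero and identity covariance, and let $\omega$ be any positive $C^1$ function. Suppose $\dv(\omega\nabla u)=0$ for all $u(g)=\int r\rho_g$ with $r\in C_c^\infty(\R^d)$. Then $\rho$ is given by \eqref{eq:student}.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:law}. Uniqueness refers to equal learning rates for $A$ and $b$. The same calculation applies to $\rho\propto(1+|x|^2)^{-(d+q)/2}$, with $\omega=(\det A)^{-(d+q-2)}$ and weight $(1+|x|)^{d+q}$ in $\cX$. For $q>2$, rescaling $A$ turns this into the isotropic Student splat with $q$ degrees of freedom, trained with relative learning rate $1/(q-2)$ for $A$. Theorems~\ref{thm:flow} and~\ref{thm:sgd} hold for this family with the same proofs. It contains mother splats arbitrarily close to the Gaussian.

\subsection{Global Convergence}

Theorem~\ref{thm:liouville} is used twice. It shows that the splats keep occupying a set of definite volume. It also shows that the residual field solves an elliptic equation, so the field cannot be small on such a set without being small everywhere.

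A finite sample has no volume, and the usual comparison with the mean-field limit lasts only until time of order $\log k$. The following lemma reaches polynomial times without comparing the two flows.

\medskip\noindent
\textbf{Lemma~\ref{lem:collapse}} (Informal: no collapse). \emph{Draw $k\gtrsim T^{D+2}$ splats at random. With overwhelming probability, no bounded sequence of residual fields, even an adversarial one, can move a fixed fraction of them within $K$ and in time $T$ to where some residual field nearly vanishes.}

\begin{thm}[Convergence of the flow]\label{thm:flow}
Fix $\mu_0$, $K$ and $\beta$ as in Definition~\ref{def:flow}, a compact set $Q\subset\sG$, and numbers $B\geq1$ and $\theta\in(0,1)$. There are $\alpha,c,C>0$, depending only on these and on $d,s$, with the following property. Let $k\le\infty$. With probability at least $1-e^{-ck}$, the statements below hold simultaneously for all $\eta$, all losses with $\|\cA\|,\|y\|\le B$, and all finite $T$ with $1\le T\le c\,k^{1/(D+2)}$.

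Suppose the flow exists on $[0,T]$, and that at each time $t\le T$ the splats that have not yet left $K$ carry $\hat\mu_t$-mass at least $\theta$.
\begin{enumerate}
\item[(i)] For every signed measure $m$ on $Q$,
\[
 \cF(f_T)\le\cF(f^m)+C(1+\|m\|)\,T^{-\alpha}.
\]
\item[(ii)] If $\dim\cH<\infty$, there are $c',k_0>0$, depending also on $\cA$, such that for $k\ge k_0$,
\[
 \cF(f_T)-\inf\cF\le e^{-c'T}\big(\cF(f_0)-\inf\cF\big).
\]
\end{enumerate}
\end{thm}

The set $Q$ need not meet the shapes in $K$, and the initial loss need not be small. With $\beta=0$ and $\theta=0.01$, ninety-nine percent of the splats may become arbitrarily small, flat or distant. At infinite width we get a dichotomy.

\begin{cor}\label{cor:dichotomy}
Let $k=\infty$, $\beta=0$ and $\eta\equiv1$, and suppose the flow exists for all time. Then either $\cF(f_t)\to\inf\cF$, or almost every splat leaves every compact subset of $\sZ$.
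\end{cor}

These conclusions depend on the mother splat. They do not follow from width or analyticity alone.

\begin{prop}[Other mother splats have traps]\label{prop:trap}
Let $d=1$, and let $\rho$ be a positive Schwartz density such that $\rho'/\rho$ is not a rational function, for instance the logistic density. There are a target $f^*$ made of at most seven splats, a nonempty open set $O\subset\sZ$ and a compact set $K\supset O$ with the following property. For $\cF(f)=\frac12\|f-f^*\|^2_{L^2(\R)}$ and $\beta=0$, from every initial measure supported in $O$, all splats stay in $K$ forever and $\inf_t\cF(f_t)>0=\inf\cF$.
\end{prop}

\begin{ex}[Empirical risk minimization]
Take $\cA f=n^{-1/2}(f(x_1),\dots,f(x_n))$ with distinct points $x_j$. Narrow splats centered at the $x_j$ interpolate any labels, so $\inf\cF=0$. Under its hypothesis, Theorem~\ref{thm:flow}(ii) gives exponential decay of the training error. Decay of this form was observed numerically for Gaussian splats in \cite{DR}.
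\end{ex}

\begin{ex}[Inverse problems and physics-informed training]
With $s=2$ and a bounded Lipschitz domain $\Omega$, the operator $\cA f=(\Delta f|_\Omega,f|_{\partial\Omega})$ into $L^2(\Omega)\times L^2(\partial\Omega)$ gives the physics-informed Poisson loss. Integrals of $f$ along lines give tomography. Theorem~\ref{thm:flow} covers both. For nonlinear operators such as Allen--Cahn, Theorem~\ref{thm:liouville} still holds. So does the stationarity bound \eqref{eq:stationary} below, provided the first variation stays bounded in $\cX^*$. Convexity is used only to pass from that bound to optimality.
\end{ex}

\section{Unconditional Guarantees}

Theorem~\ref{thm:flow} assumes that some splats stay in $K$. We now give two results that assume nothing about the trajectory.

\subsection{Stochastic Gradient Descent}

Let $(x,y)$ have any distribution on $\R^d\times[-B,B]$, and let $\cF(f)=\frac12\E(f(x)-y)^2$. Fix an integer $T$, the step size $h=1/T$ and the number of steps $N=T^2$. Draw $k$ splats from $\mu_0$, and write $f_n=\frac1k\sum_iv_i\rho_{g_i}$ for the model after $n$ steps. Call a splat \emph{active} if all its iterates so far lie in $K$. At step $n$, draw a fresh sample $(x_n,y_n)$ and set $e_n=f_n(x_n)-y_n$.
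\begin{itemize}
\item If at least $\theta k$ splats are active, each active splat takes the gradient step $z\leftarrow z-h\,e_n\nabla_z[v\rho_g(x_n)]$. The others stay fixed.
\item Otherwise the shapes stay fixed, and every splat takes the step $v\leftarrow v-h\,e_n\rho_g(x_n)$.
\end{itemize}
This is ordinary stochastic gradient descent until a splat leaves $K$. The set $K$ may be arbitrarily large and $\theta$ arbitrarily small. No splat is ever added, restarted or perturbed.

\begin{thm}[Polynomially many splats, steps and samples]\label{thm:sgd}
There are $\alpha,c,C>0$, depending only on $d,\mu_0,K,Q,B,\theta$, such that the following holds for $T\ge C$ and $k\ge CT^{D+2}$. With probability at least $1-e^{-ck}$ over the initialization, for every data distribution as above and every signed measure $m$ on $Q$,
\[
 \frac1N\sum_{n<N}\E\,\cF(f_n)\le\cF(f^m)+C(1+\|m\|)\,T^{-\alpha}.
\]
The expectation is over the samples.
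\end{thm}

If the regression function equals some $f^m$, a uniformly random iterate therefore has expected squared error $\eps$ with $\mathrm{poly}((1+\|m\|)/\eps)$ splats, steps and samples. Finite splat models approximate every compactly supported continuous function uniformly, by convolution and Riemann sums. So for every data distribution the algorithm is consistent as $T\to\infty$ and $k/T^{D+2}\to\infty$.

\subsection{Gaussian Splats with Shared Bandwidths}

By Theorem~\ref{thm:liouville}(ii), Gaussian splats are not incompressible. They are incompressible on average once they share a learned bandwidth. We work on the torus $\mathbb T^d=\R^d/\mathbb Z^d$ and fix the output weights at $1$. Let $\varphi_\sigma$ be the periodized density of $\mathcal N(0,\sigma^2I)$. Take $J\geq1$ groups of splats, where group $j$ has bandwidth $\sigma_j$ and centers distributed as $\nu_j$. Set
\[
 f=\frac1J\sum_{j=1}^J\varphi_{\sigma_j}*\nu_j,\qquad
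 \cF(f)=\tfrac12\|f-f^*\|_{L^2}^2,\qquad R_j=\varphi_{\sigma_j}*(f-f^*).
\]
The Wasserstein gradient flow, restricted to $A=\sigma_jI$ in group $j$, is
\begin{equation}\label{eq:gauss}
 \partial_t\nu_j=\dv(\nu_j\nabla R_j),\qquad
 \dot\sigma_j=-\frac{\sigma_j}{d}\int\Delta R_j\,d\nu_j .
\end{equation}

\begin{thm}[Gaussian splats]\label{thm:gauss}
Let $f^*\in H^1(\mathbb T^d)$ be a probability density. Start from any $\sigma_j>0$ and any probability densities $\nu_j$ with $\int\nu_j\log\nu_j<\infty$. Then \eqref{eq:gauss} has a global solution, each of the quantities
\[
 \int\nu_j\log\nu_j+d\log\sigma_j
\]
is conserved, and $f_t\to f^*$ in $L^2$. If each initial $\nu_j$ is replaced by the empirical measure of $n$ independent draws, then $\lim_{n\to\infty}\lim_{t\to\infty}\cF(f_t)=0$ almost surely.
\end{thm}

Any bounded target in $H^1$ becomes a probability density after adding a constant and rescaling.

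\section{Conclusion}

For Student splats, the geometry of \cite{DR} has an exact conservation law that prevents clumping. It yields global convergence at polynomial width without noise, teleportation or a spread-out initialization. Gaussian splats with shared bandwidths obey an averaged form of the law.

Three limitations remain. The exponent $\alpha$ is not explicit, depends on $d,K,Q,\mu_0$ and $\theta$, and may be very small. For the Student flow with no safeguard, we have not excluded that all splats degenerate, or that one does so in finite time. Finally, our results do not cover Gaussian splats that each have their own covariance.

\begin{thebibliography}{99}\small
\bibitem{BV} S.~Boufad\`ene and F.-X.~Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. \emph{SIAM J. Math. Anal.}, 2025.
\bibitem{CS} L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 2007.
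\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{CEHT} K.~Craig, K.~Elamvazhuthi, M.~Haberland and O.~Turanova. A blob method for inhomogeneous diffusion with applications to multi-agent control and sampling. \emph{Math. Comp.}, 2023.
\bibitem{DR} M.~Daniels and P.~Rigollet. Splat regression models. arXiv:2511.14042.
\bibitem{Dob} R.~Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.}, 1979.
\bibitem{FS} J.~Forman and M.~S\o rensen. The Pearson diffusions: a class of statistically tractable diffusion processes. \emph{Scand. J. Statist.}, 2008.
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
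\bibitem{JMM} A.~Javanmard, M.~Mondelli and A.~Montanari. Analysis of a two-layer neural network via displacement convexity. \emph{Ann. Statist.}, 2020.
\bibitem{KKLD} B.~Kerbl, G.~Kopanas, T.~Leimk\"uhler and G.~Drettakis. 3D Gaussian splatting for real-time radiance field rendering. \emph{ACM Trans. Graph.}, 2023.
\bibitem{LCBBR} M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel and P.~Rigollet. Variational inference via Wasserstein gradient flows. \emph{NeurIPS}, 2022.
\bibitem{LR} Z.~Lin and P.~Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
\bibitem{LM} A.~Logunov and E.~Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. \emph{Proc. ICM}, 2018. arXiv:1711.10076.
\bibitem{MHDGM} A.~Mahankali, J.~HaoChen, K.~Dong, M.~Glasgow and T.~Ma. Beyond NTK with vanilla gradient descent: a mean-field analysis of neural networks with polynomial width, samples, and time. arXiv:2306.16361.
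\bibitem{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem{PPP} R.~Petit, C.~Poon and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{Ric} S.~Richardson. Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. \emph{J. Fluid Mech.}, 1972.
\bibitem{RJBV} G.~Rotskoff, S.~Jelassi, J.~Bruna and E.~Vanden-Eijnden. Neuron birth-death dynamics accelerates gradient descent and converges asymptotically. \emph{ICML}, 2019.
\bibitem{WJL} X.~Wang, Z.~Jiang, Z.~Li, M.~Liu, Y.~Wang and J.~Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428.
\bibitem{YWR} Y.~Yan, K.~Wang and P.~Rigollet. Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow. \emph{Ann. Statist.}, 2024.
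\bibitem{ZYHW} J.~Zhu, J.~Yue, F.~He and H.~Wang. 3D Student splatting and scooping. \emph{CVPR}, 2025.
\end{thebibliography}

\appendix

\section{Analyticity and Incompressibility}\label{app:law}

\begin{lem}\label{lem:hol}
The map $g\mapsto\rho_g$ extends to a bounded holomorphic map from a complex neighborhood of any compact set $Q\subset\sG$ into the complexification of $\cX$. In particular, the functions in $\cR_B$ are holomorphic and uniformly bounded on that neighborhood.
\end{lem}

\begin{proof}
The quadratic polynomial $P_g(x)=1+(x-b)^TA^{-T}A^{-1}(x-b)$ has coefficients holomorphic in $g$. It satisfies $P_g\ge2c(1+|x|^2)$ for $g\in Q$, so $\operatorname{Re}P_g\ge c(1+|x|^2)$ for complex $g$ near $Q$. For such $g$, the function $\rho_g=c_dP_g^{-(d+3)/2}/\det A$ and its $x$-derivatives up to order $s$ are holomorphic in $g$ and uniformly $O((1+|x|)^{-d-3})$. By Cauchy's estimates, the Taylor series in $g$ converges in the norm of $\cX$.
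\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:liouville}]
(i) Let $r\in C_c^\infty$ and $u(g)=\int r\rho_g=\int r(Ax+b)\rho(x)\,dx$. Differentiating under the integral gives
\begin{equation}\label{eq:derivs}
 \nabla_Au=\int(\nabla r)(Ax+b)\,x^T\rho(x)\,dx,\qquad
 \Delta_gu=\int(\Delta r)(Ax+b)\,(1+|x|^2)\rho(x)\,dx.
\end{equation}
We have $(\Delta r)(Ax+b)=\dv_x[A^{-1}(\nabla r)(Ax+b)]$. By \eqref{eq:student} we also have $\nabla[(1+|x|^2)\rho]=-(d+1)x\rho$. Integration by parts yields
\[
 \Delta_gu=(d+1)\int x\cdot A^{-1}(\nabla r)(Ax+b)\,\rho(x)\,dx
 =(d+1)\langle\nabla_Au,A^{-T}\rangle=-\langle\nabla u,\nabla\log\omega\rangle .
\]
This says $\dv(\omega\nabla u)=0$. Since $r$ is arbitrary, $\dv_g(\omega\nabla_g\rho_g(x))=0$ for every $x$. By Lemma~\ref{lem:hol} this is an identity in $\cX$, and we may apply any $\ell\in\cX^*$. Finally,
\[
 \dv_z\big(\omega\nabla_z[vu]\big)=\partial_v(\omega u)+v\dv_g(\omega\nabla u)=0,
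\]
so the flow preserves $\lambda$ by Liouville's theorem.

(ii) Let $X\sim\rho$ and $(M,a)=\nabla\log\omega(I,0)$. Formula \eqref{eq:derivs} holds for any $\rho$ with finite second moments. At $g=(I,0)$ the hypothesis therefore reads
\begin{equation}\label{eq:stein}
 \E\big[(1+|X|^2)\Delta r(X)+(MX+a)\cdot\nabla r(X)\big]=0 .
\end{equation}
This extends to polynomials of degree at most two and to $r=e^{i\xi\cdot x}$. Indeed, after multiplying $r$ by a cutoff $\chi(x/n)$, the integrand is dominated by $C(1+|X|^2)$.

Taking $r=x_i$ gives $a=0$. Taking $r=x_ix_j$ gives $M+M^T=-2(d+1)I$, so $M=-(d+1)I+S$ with $S$ antisymmetric. The density \eqref{eq:student} satisfies \eqref{eq:stein} with this same $M$: part (i) covers $S=0$, and $\E[SX\cdot\nabla r(X)]=0$ for every radial law. Taking $r=e^{i\xi\cdot x}$ shows that both characteristic functions are $C^2$ solutions of
\[
 |\xi|^2(\Delta\phi-\phi)+(M^T\xi)\cdot\nabla\phi=0 .
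\]
Let $\psi$ be the real or imaginary part of their difference. It solves the same equation, and it vanishes at $0$ and at infinity. At a positive maximum of $\psi$ the left side would be negative, and at a negative minimum it would be positive. Hence $\psi=0$.
\end{proof}

\section{Convergence of Student Splats}\label{app:conv}

In this appendix $c$ and $C$ never depend on $k$ or $T$. Functions of $g$ are also regarded as functions of $z=(v,g)$.

\subsection{Random Splats Cannot Collapse}

We use the following case of \cite[Theorem~2.1]{LM}, which is credited there to Nadirashvili for analytic coefficients.

\medskip\noindent
\textbf{Propagation of smallness.} \emph{Let $\Omega$ be a bounded domain, let $\omega$ be Lipschitz and bounded below by a positive constant on $\Omega$, let $Q,Q'\subset\Omega$ be compact, and let $\kappa'>0$. There are $C$ and $\gamma\in(0,1)$ such that every solution of $\dv(\omega\nabla u)=0$ in $\Omega$ and every $E\subset Q'$ of Lebesgue measure at least $\kappa'$ satisfy $\|u\|_Q\le C\|u\|_E^\gamma\|u\|_\Omega^{1-\gamma}$.}

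\begin{lem}\label{lem:small}
Let $K'\subset\sZ$ and $Q\subset\sG$ be compact, and let $B,\kappa>0$. There are $a,\gamma\in(0,1)$ such that, for every $u\in\cR_B$ with $\|u\|_Q>0$, the set
\[
 E(u)=\{z\in K':|u(z)|\le a\|u\|_Q^{1/\gamma}\}
\]
satisfies $\lambda(E(u))\le\kappa$.
\end{lem}

\begin{proof}
Let $Q'$ be the projection of $K'$ to $\sG$. Choose a domain $\Omega\supset Q\cup Q'$ with compact closure in $\sG$. There is $\kappa'>0$ such that any compact subset of $K'$ with $\lambda$-measure above $\kappa$ projects to a set of Lebesgue measure at least $\kappa'$. Take the corresponding $\gamma$. The family $\cR_B$ is uniformly bounded on $\Omega$ and solves the equation by Theorem~\ref{thm:liouville}. So $\lambda(E(u))>\kappa$ would give $\|u\|_Q\le Ca^\gamma\|u\|_Q$, which is false for small $a$.
\end{proof}

A \emph{$T$-schedule} is one of two objects. It is either a continuous path $(u_t)$ in $\cR_B$ of duration at most $T$, which moves points by $\dot z=-\nabla[vu_t](z)$. Or it is a sequence $u_0,\dots,u_{n-1}$ in $\cR_B$, with a step $h\le1/T$ and duration $nh\le T$, which moves points by $z\mapsto z-h\nabla[vu_j](z)$. A point of $K$ \emph{survives} if its trajectory lies in $K$, except possibly for the last iterate in the discrete case. We write $\Psi(z)$ for its final position.

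\begin{lem}[No collapse]\label{lem:collapse}
Fix $\mu_0,K,Q,B$ and $\vartheta\in(0,1)$. There are $c,\gamma\in(0,1)$ and $T_0$ such that the following holds for finite $T$ with $T_0\le T\le c\,k^{1/(D+2)}$. With probability at least $1-e^{-ck}$, for every $T$-schedule and every $u\in\cR_B$ with $\|u\|_Q\ge1/T$,
\[
 \hat\mu_0\big\{z:\ z\text{ survives and }|u(\Psi(z))|\le c\|u\|_Q^{1/\gamma}\big\}\le\vartheta .
\]
\end{lem}

\begin{proof}
Errors along trajectories may grow like $e^{CT}$. The point is that holomorphic maps can be specified to this precision with $\mathrm{poly}(T)$ bits, so a union bound over all schedules is affordable.

\emph{Step 1: short blocks.} Let $K_\delta$ and $K_\delta^{\mathbb C}$ be the closed real and complex $\delta$-neighborhoods of $K$. By Lemma~\ref{lem:hol} there are $\delta,L>0$ such that $K_{4\delta}\subset\sZ$ and every $u\in\cR_B$ is holomorphic near $K^{\mathbb C}_{4\delta}$, with $|\nabla u|$, $|\nabla[vu]|$ and $\|\nabla^2[vu]\|$ at most $L$ there. Put $\tau=\min(\delta,1/2)/L$ and require $T_0\ge2/\tau$.

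A \emph{block} is a $T$-schedule of duration at most $\tau$. Every $T$-schedule is a concatenation of at most $p_{\max}\le CT$ blocks. The map $\Phi$ of a block is holomorphic in the interior of $K^{\mathbb C}_{3\delta}$. It moves points by at most $\delta$, and $\|D\Phi\|\le e^{L\tau}\le2$. We claim that for all Borel sets $E$,
\begin{equation}\label{eq:vol}
 \lambda(K_\delta\cap\Phi^{-1}E)\le e^{C/T}\lambda(E).
\end{equation}
In continuous time this follows from Theorem~\ref{thm:liouville}. In discrete time, consider one step $z\mapsto z-h\nabla V(z)$ on $K_{2\delta}$, where $V=vu$. If $z$ and $z'$ have the same image, then $|z-z'|\le2hL\le2\delta$. The segment joining them lies in $K_{3\delta}$, so $|z-z'|\le hL|z-z'|$, which forces $z=z'$. Thus the step is injective. Its Jacobian with respect to $\lambda$ is
\[
 \frac{\omega(z-h\nabla V)}{\omega(z)}\det(I-h\nabla^2V)
 =1-h\,\frac{\dv(\omega\nabla V)}{\omega}+O(h^2)=1+O(h^2).
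\]
A block has at most $\tau/h$ steps and $h\le1/T$. This proves \eqref{eq:vol} for large $T_0$.

\emph{Step 2: nets.} A uniformly bounded family of holomorphic maps on a complex neighborhood of a compact subset of $\R^D$ contains a uniform $\eps$-net on that subset of size $\exp(C\log^{D+1}(1/\eps))$. To see this, cover the subset by finitely many small polydiscs. Truncate the Taylor series at degree $C\log(1/\eps)$, and round the coefficients to precision $\eps^C$. Then pick one member of the family from each nonempty class.

Take $\eps=e^{-C_1T}$, with $C_1$ chosen below. Take such nets for the block maps on $K_\delta$, and for $\cR_B$ on the union of $Q$ and the projection of $K_{2\delta}$.

\emph{Step 3: a union bound.} Apply Lemma~\ref{lem:small} with $K'=K_{2\delta}$. Let $\tilde\Phi_1,\dots,\tilde\Phi_p$ and $\tilde u$ be net elements, with $p\le p_{\max}$ and $\|\tilde u\|_Q>0$. Put $\tilde z_0=z$ and $\tilde z_j=\tilde\Phi_j(\tilde z_{j-1})$, and define
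\[
 S=\{z\in K:\ \tilde z_j\in K_\delta\text{ for }j<p,\ \ \tilde z_p\in E(\tilde u)\}.
\]
By \eqref{eq:vol}, $\lambda(S)\le e^{Cp/T}\kappa\le C\kappa$. Since $\mu_0\le C\lambda$, we can fix $\kappa$, independently of $T$ and $C_1$, so that $\mu_0(S)\le\vartheta/2$. This fixes $a$ and $\gamma$.

By Hoeffding's inequality, $\hat\mu_0(S)>\vartheta$ has probability at most $e^{-k\vartheta^2/2}$. There are at most $\exp(C_2T^{D+2})$ sets $S$, where $C_2$ depends on $C_1$. So for small $c$, with probability at least $1-e^{-ck}$, all of them satisfy $\hat\mu_0(S)\le\vartheta$. For $k=\infty$ this holds surely.

\emph{Step 4: shadowing.} Take any schedule, with blocks $\Phi_1,\dots,\Phi_p$, and any $u\in\cR_B$ with $\|u\|_Q\ge1/T$. Choose net elements within $\eps$ of them. Let $z$ survive, and put $z_0=z$ and $z_j=\Phi_j(z_{j-1})$. Then $z_j\in K$ for $j<p$, and $z_p\in K_\delta$. Choose $C_1$ so large that, for all $T\geq T_0$,
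\[
 2^{p_{\max}}\eps\le\delta,\qquad \eps\le\frac1{2T},\qquad
 (1+L2^{p_{\max}})\,\eps\le\frac a2(2T)^{-1/\gamma}.
\]
By induction, $|\tilde z_j-z_j|\le\eps+2|\tilde z_{j-1}-z_{j-1}|\le(2^j-1)\eps$. Hence $\tilde z_j\in K_\delta$ for $j<p$, and $\tilde z_p\in K_{2\delta}$. Also $\|\tilde u\|_Q\ge\|u\|_Q/2$.

If $|u(z_p)|\le\frac a2(\|u\|_Q/2)^{1/\gamma}$, then
\[
 |\tilde u(\tilde z_p)|\le|u(z_p)|+(1+L2^p)\eps\le a\|\tilde u\|_Q^{1/\gamma},
\]
so $z\in S$. For $c\le a2^{-1-1/\gamma}$, the set in the lemma is therefore contained in one of the sets $S$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:flow} and Corollary~\ref{cor:dichotomy}}

Write $F_t=\cF(f_t)$ and $M=\max_K|v|$. Differentiating along \eqref{eq:flow} gives
\begin{equation}\label{eq:energy}
 \dot F_t=-\int\Big(R_t^2+\eta v^2|\nabla R_t|^2+\beta(vR_t-\bar V_t)^2\Big)d\hat\mu_t\le-\int R_t^2\,d\hat\mu_t .
\end{equation}
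Hence $F_t\le F_0\le C$, and $R_t\in\cR_{B'}$ for a constant $B'\ge B$.

\emph{Masses.} Let $\Lambda_t=\int_0^t\bar V_{t'}\,dt'$. Along each trajectory $vR_t(g)=-\frac d{dt}v^2/2$, so
\[
 w_t=\exp\big(\tfrac\beta2(v_t^2-v_0^2)+\beta\Lambda_t\big).
\]
If $\beta>0$, the identity $\int w_t\,d\hat\mu_0=1$ gives
\begin{equation}\label{eq:Lambda}
 \Lambda_t\le M^2/2 .
\end{equation}
If $\beta=0$, then $\Lambda_t=\frac12\int(v_0^2-v_t^2)\,d\hat\mu_0$, and \eqref{eq:Lambda} holds again. In both cases a splat lying in $K$ has $w_t\le W:=e^{\beta M^2}$.

\emph{The splats detect every residual field.} Apply Lemma~\ref{lem:collapse} with $B'$, with $\vartheta=\theta/(2W)$, and with the horizon $T_k=c\,k^{1/(D+2)}$. For $k=\infty$, let $T_k$ be any sufficiently large finite horizon. We may assume $T_k\ge T_0$. Otherwise (i) follows from $F_T\le C$, and $k<k_0$ in (ii).

The splats that stay in $K$ up to time $t\le T$ survive the schedule $(R_{t'})_{t'\le t}$, and they carry mass at least $\theta$. The exceptional ones in the lemma carry mass at most $W\vartheta=\theta/2$. So $\int u^2d\hat\mu_t\ge\frac\theta2c^2\|u\|_Q^{2/\gamma}$ whenever $\|u\|_Q\ge1/T_k$. Therefore
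\begin{equation}\label{eq:norming}
 \|u\|_Q\le\frac1{T_k}+C\Big(\int u^2\,d\hat\mu_t\Big)^{\gamma/2}
 \qquad\text{for all }u\in\cR_{B'},\ t\le T .
\end{equation}
Taking $u=R_t$ and using \eqref{eq:energy} and Jensen's inequality, we obtain
\begin{equation}\label{eq:stationary}
 \frac1T\int_0^T\|R_t\|_Q\,dt\le\frac1T+C\Big(\frac{F_0}T\Big)^{\gamma/2}\le CT^{-\gamma/2}.
\end{equation}

\emph{Part (i).} By convexity,
\[
 F_t-\cF(f^m)\le\langle\cA f_t-y,\cA f_t-\cA f^m\rangle=\bar V_t-\int R_t\,dm\le\bar V_t+\|m\|\,\|R_t\|_Q .
\]
Average over $[0,T]$, and use $F_T\le F_t$, \eqref{eq:Lambda} and \eqref{eq:stationary}. This proves (i) with $\alpha=\gamma/2$.

\emph{Part (ii).} We may assume from the start that $Q$ has interior points. Let $\cH_0$ be the span of the vectors $\cA\rho_g$, and let $r_t$ be the projection of $\cA f_t-y$ onto $\cH_0$. Then $F_t-\inf\cF=\frac12\|r_t\|^2$ and $R_t(g)=\langle r_t,\cA\rho_g\rangle$.

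An analytic function that vanishes on $Q$ vanishes on $\sG$. So $r\mapsto\sup_{g\in Q}|\langle r,\cA\rho_g\rangle|$ is a norm on the finite-dimensional space $\cH_0$, and $\|R_t\|_Q\ge c_1\|r_t\|$. If $r_t\neq0$ and $T_k\ge2/c_1$, apply \eqref{eq:norming} to $u=R_t/\|r_t\|$. This gives $\int R_t^2\,d\hat\mu_t\ge c'(F_t-\inf\cF)$. Now (ii) follows from \eqref{eq:energy} and Gr\"onwall's inequality.

\emph{The corollary.} Suppose the second alternative fails. Exhaust $\sZ$ by countably many compact sets. One of them contains the support of $\mu_0$ and the whole trajectories of a set of splats of mass at least some $\theta>0$. Apply (i) to each finite splat model and let $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Take $s=0$, so that point evaluations have norm at most $1$ on $\cX$. Let $n_*\in\{1,2,\dots,\infty\}$ be the first step at which fewer than $\theta k$ splats are active. Fix $\delta>0$ with $K_\delta\subset\sZ$, and enlarge $Q$ to contain the projection of $K_\delta$.

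While all splats lie in $K_\delta$, we have $|e_n|\le B'$ for a constant $B'\geq1$. For large $T$, each step then has length at most $\delta$. By induction all splats lie in $K_\delta$ for $n\le n_*$. In particular all shapes lie in $Q$ at all times.

Let $\E_n$ denote expectation given the past. Let $I_n$ be the set of splats updated at step $n$, which is determined by the past. Put
\[
 F_n=\cF(f_n),\quad R_n(g)=\E_n[e_n\rho_g(x_n)],\quad
 G_n=\frac1k\sum_{i\in I_n}R_n(g_i)^2,\quad V_n=\frac1k\sum_{i\in I_n}v_iR_n(g_i).
\]

\emph{Descent.} Use the norm $(\frac1k\sum_i|z_i|^2)^{1/2}$ on parameters. In this norm the gradient of the risk has components $\nabla[vR_n](z_i)$. The second derivative of the risk along a step is at most $C$ times the squared norm of the step. For $n<n_*$ this holds because all parameters lie in $K_\delta$. For $n\ge n_*$ it holds because the risk is quadratic in the weights and the shapes lie in $Q$.

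The squared norm of a step is at most $Ch^2e_n^2$, and $\E_ne_n^2=2F_n$. Writing $U_n=\frac1k\sum_iv_i^2$, we get
\[
 \E_nF_{n+1}\le(1+Ch^2)F_n-hG_n,\qquad \E_nU_{n+1}\le U_n-2hV_n+Ch^2F_n .
\]
Since $Nh^2=1$ and $Nh=T$, summing these inequalities yields
\begin{equation}\label{eq:sgd}
 \max_{n\le N}\E F_n\le C,\qquad \frac1N\sum_{n<N}\E G_n\le\frac CT,\qquad \frac1N\sum_{n<N}\E V_n\le\frac CT .
\end{equation}

\emph{No collapse.} Fix an initialization in the event of Lemma~\ref{lem:collapse}, with $B'$ and $\vartheta=\theta/2$. This event does not involve the data. The fields $g\mapsto e_j\rho_g(x_j)$ with $j<\min(n,n_*)$ form a $T$-schedule.

For $n<n_*$, the splats in $I_n$ survive this schedule. For $n\ge n_*$, the splats in $I_{n_*-1}$ survive it, and their shapes have not moved since. In both cases $I_n$ contains at least $\theta k$ survivors. As in \eqref{eq:norming}, every $u\in\cR_{B'}$ therefore satisfies
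\[
 \|u\|_Q\le\frac1T+C\Big(\frac1k\sum_{i\in I_n}u(g_i)^2\Big)^{\gamma/2}.
\]
Since $\E_n|e_n|\le\sqrt{2F_n}$, we may take $u=R_n/(1+\sqrt{2F_n})$. This gives
\[
 \|R_n\|_Q\le(1+\sqrt{2F_n})\big(T^{-1}+CG_n^{\gamma/2}\big).
\]
By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:sgd}, $\frac1N\sum_{n<N}\E\|R_n\|_Q\le CT^{-\gamma/2}$.

\emph{Conclusion.} Splats outside $I_n$ occur only for $n<n_*$, so their weights are bounded. By convexity,
\[
 F_n-\cF(f^m)\le\frac1k\sum_{i=1}^kv_iR_n(g_i)-\int R_n\,dm\le V_n+(C+\|m\|)\|R_n\|_Q .
\]
Taking expectations and averaging over $n$ proves the theorem with $\alpha=\gamma/2$. \qed

\section{Other Mother Splats}

\subsection{Proof of Proposition~\ref{prop:trap}}

Let $g_0=(1,0)$. At $g_0$ we have $\partial_b^i\partial_A^j\rho_g=(-\partial_x)^{i+j}(x^j\rho)$. We first show that the six functions with $i+j\le2$ are linearly independent.

A linear relation has the form $p_0\rho+(p_1\rho)'+(p_2\rho)''=0$, where $p_j$ is a polynomial of degree at most $j$. Integrating over $\R$ gives $p_0=0$, and hence $p_1\rho+(p_2\rho)'=0$. Since $\rho'/\rho$ is not rational, $p_2=0$, and then $p_1=0$.

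These six functions lie in the closed span of the splats in $L^2$. So taking inner products with them maps the span of the splats onto $\R^6$. There is thus a combination $r\ne0$ of at most six splats with
\[
 U(g):=\langle r,\rho_g\rangle=\tfrac12|g-g_0|^2+O(|g-g_0|^3).
\]
Set $f^*=\rho_{g_0}-r$ and $e=f_\mu-\rho_{g_0}$. Then
\[
 \cF(f_\mu)=\tfrac12\|r\|^2+\cE,\qquad \cE=\int vU\,d\mu+\tfrac12\|e\|^2 .
\]

Let $K=\{|v-1|\le\frac12,\ |g-g_0|\le\delta\}$ with $\delta$ small, and let $\mu$ be supported in $K$. Put $S=\int|g-g_0|^2d\mu$ and $a=\int v\,d\mu-1$. Then $\cE$ is comparable to $S+\|e\|^2$. Since $e=a\rho_{g_0}+O(\sqrt S)$, also $|a|\le C\sqrt\cE$.

The velocity field $\zeta=(a,\,g-g_0)$ has $L^2(\mu)$ norm at most $C\sqrt\cE$. By Taylor's theorem, the derivative of $f_\mu$ along $\zeta$ is $e+O(\cE)$. The derivative of $\int vU\,d\mu$ along $\zeta$ is $2\int vU\,d\mu+O((|a|+\delta)S)$. So the derivative of $\cE$ along $\zeta$ is at least $\cE$ when $\delta$ and $\cE$ are small. By Cauchy--Schwarz, the gradient flow then satisfies $\dot\cE\le-c\cE$.

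Let $O$ be the ball of radius $\eps$ about $(1,g_0)$, so that initially $\cE\le C\eps^2$. Until the first exit from $K$ we have $\|e_t\|\le C\eps e^{-ct}$. Since $R_t=U+\langle e_t,\rho_g\rangle$, each splat obeys
\[
 \tfrac d{dt}|g-g_0|\le-\tfrac14|g-g_0|+C\|e_t\|,\qquad |\dot v|\le C|g-g_0|^2+C\|e_t\| .
\]
Hence $|g-g_0|\le C\eps e^{-c't}$ and $|v-1|\le C\eps$. For small $\eps$ no splat reaches the boundary of $K$, and $\cF(f_t)\ge\frac12\|r\|^2$ for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Write $r=f-f^*$. Unmarked norms are in $L^2(\mathbb T^d)$.

\emph{Existence.} Suppose the bandwidths lie in a compact subset of $(0,\infty)$. Then the velocities in \eqref{eq:gauss} are Lipschitz in the position, in the bandwidths, and in the $\nu_j$ for the distance $W_1$. So there is a unique local solution from any initial probability measures. Using $\partial_\sigma\varphi_\sigma=\sigma\Delta\varphi_\sigma$, we find
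\begin{align}
 \frac d{dt}\cF(f_t)&=-\frac1J\sum_j\Big(\int|\nabla R_j|^2d\nu_j+d\,\dot\sigma_j^2\Big),\label{eq:g1}\\
 \frac d{dt}\Big(\frac dJ\sum_j\log\sigma_j\Big)&=\langle\nabla r,\nabla f\rangle\ge\tfrac12\|\nabla f\|^2-\tfrac12\|\nabla f^*\|^2 .\label{eq:g2}
\end{align}
By \eqref{eq:g1}, $\|r\|$ is bounded. Since $\|\sigma\Delta\varphi_\sigma\|$ is bounded for $\sigma\ge1$, each $\sigma_j$ grows at most linearly. Then \eqref{eq:g2} bounds each $\sigma_j$ from below on bounded time intervals. So the solution is global, and these bounds are uniform over the initial measures.

\emph{Conservation.} Along a trajectory $\dot b=-\nabla R_j(b)$, the density satisfies $\frac d{dt}\log\nu_j=\Delta R_j$. Thus
\[
 \frac d{dt}\int\nu_j\log\nu_j=\int\Delta R_j\,d\nu_j=-d\,\frac{\dot\sigma_j}{\sigma_j},
\]
which is the conservation law. On the torus $\int\nu_j\log\nu_j\ge0$, so the bandwidths are bounded above uniformly in time.

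\emph{A limit point.} By \eqref{eq:g2} we now have $\int_0^T\|\nabla f\|^2dt\le C+T\|\nabla f^*\|^2$. So the set of times at which $\|\nabla f\|^2\le2\|\nabla f^*\|^2+1$ has infinite measure. By \eqref{eq:g1} it contains a sequence $t_n\to\infty$ along which $\int|\nabla R_j|^2d\nu_j\to0$ for every $j$.

Pass to a subsequence on which $f\to\bar f$ strongly in $L^2$ and weakly in $H^1$, $\sigma_j\to\bar\sigma_j\geq0$, and $\nu_j\to\bar\nu_j$ weakly. The function $\bar r=\bar f-f^*$ has mean zero. We show that it vanishes.

\emph{Case 1: some $\bar\sigma_j>0$.} By the conservation law, the entropy of $\nu_j$ is bounded along the sequence. So $\bar\nu_j$ is absolutely continuous. The fields $\nabla R_j$ converge uniformly to $\nabla(\varphi_{\bar\sigma_j}*\bar r)$, which therefore vanishes $\bar\nu_j$-almost everywhere. This field is analytic and vanishes on a set of positive Lebesgue measure, so it is zero. No Fourier coefficient of $\varphi_{\bar\sigma_j}$ vanishes. Hence $\bar r$ is constant, and so $\bar r=0$.

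\emph{Case 2: all $\bar\sigma_j=0$.} For a smooth vector field $\xi$, write
\[
 \int f\,\xi\cdot\nabla r=\frac1J\sum_j\int\xi\cdot\nabla R_j\,d\nu_j+\int E\cdot\nabla r,
\]
where
\[
 E(x)=\frac1J\sum_j\int\varphi_{\sigma_j}(x-b)\big(\xi(x)-\xi(b)\big)\,\nu_j(db).
\]
The first term on the right tends to zero. We have $\|E\|_{L^1}\le C\max_j\sigma_j\to0$ and $|E|\le2\|\xi\|_\infty f$. Since $f$ converges in $L^2$, it follows that $E\to0$ in $L^2$. As $\nabla r$ is bounded in $L^2$, the second term also tends to zero. Hence $\bar f\,\nabla\bar r=0$ almost everywhere.

Where $\bar r>0$ we have $\bar f>f^*\ge0$. So $\max(\bar r,0)$ has zero gradient and is constant. Since $\bar r$ has mean zero, this constant is zero, and then $\bar r=0$.

In both cases $\cF(f_{t_n})\to0$. The loss is nonincreasing, so $f_t\to f^*$ in $L^2$.

\emph{Finitely many splats.} Given $\eps>0$, choose $T$ at which the loss above is less than $\eps$. The initial empirical measures converge almost surely in $W_1$. The Lipschitz bounds from the first paragraph are uniform on $[0,T]$. By Gr\"onwall's inequality, as in \cite{Dob}, the finite system therefore has loss less than $\eps$ at time $T$ for all large $n$. By \eqref{eq:g1} its loss stays below $\eps$ afterwards. \qed

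\end{document}
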